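\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\crawl}{\textsc{CRaWl}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\atp}{atp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Shorter Walk Out of the Weisfeiler Leman Hierarchy:\\ An Elementary Proof of Incomparability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of T\"onshoff, Ritzert, Wolf, and Grohe that the random walk architecture \crawl{} is incomparable with every level of the Weisfeiler Leman hierarchy, already on graphs of maximum degree $3$.
The original proof rests on the linear Cai-F\"urer-Immerman lower bound for uncolored graphs, a cover time theorem, and universal approximation.
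We assume none of these.
Four short lemmas and an explicit filter take their place, with no appeal to counting logic, pebble games, or theorems on expanders.
All parameters of the theorem are preserved, and its positive half is proved for non-backtracking walks as well.
\end{abstract}

\section{Introduction}

Message passing graph neural networks (GNNs) distinguish no more graphs than the $1$-dimensional Weisfeiler Leman algorithm ($1$-WL), and their higher-order versions are bounded by $k$-WL \citep{morris,xu}.
\citet{crawl} introduced \crawl{}, which instead reads random walks through a sliding window.
Their main theorem says that \crawl{} lies outside this hierarchy.
It separates graphs on which $k$-WL fails, and it fails on graphs that $1$-WL separates.

The difficult direction is the first one.
In its precise form it implies that there are non-isomorphic uncolored graphs of order $O(k)$ and degree at most $3$ that $k$-WL cannot distinguish, so every proof has to establish or import this fact.
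The original proof imports it, and with it the existence of cubic expanders, the equivalence of $k$-WL with a logic and a game, and an argument for removing vertex colors.
It also imports a cover time bound and the universal approximation theorem.

We keep the plan of that proof and simplify what it rests on.
Expansion is more than is needed: a permutation that maps no large union of few intervals to another one suffices, and a single union bound provides it.
Equality of the Weisfeiler Leman colors then follows from their definition by one induction.
Non-isomorphism is a count modulo $4$, the cover time comes from a telescoping sum, and the network is given by a formula.
For the second direction, which the original treats by a sketched tail estimate, we give a complete argument based on the identity $-2+1+1=0$.
The claim of simplicity refers to complete arguments, imported results included.
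The deepest result that we use without proof is Azuma's inequality.

\subsection{Related Work}

The closest work is that of \citet{crawl}.
We take from it the model, the statements, the idea of fitting a covering walk into one window, and the graphs of Section~\ref{sec:two}.
\citet{neuralwalker} and \citet{kim} extend the covering argument to other walk-based networks, again by way of known cover time bounds.

The gadgets in Section~\ref{sec:one} are those of \citet{cfi}, as is the idea of hiding a parity defect in a large component.
\citet{dawar} relate this idea to treewidth.
The sets $C(U)$ in Lemma~\ref{lem:base} are a version of the havens of \citet{seymour}, and Lemma~\ref{lem:wl} is the familiar strategy for the game of \citet{hella}, written as an induction on colors.
The graphs of \citet{cfi} are colored.
\citet{uncolored} show that the colors can be dropped, for general base graphs, through an analysis of automorphisms.
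Recognizing gadgets by short cycles is a known device, and in the cubic case we need little else.

Our base graph is a cyclic version of the one of \citet{chew}, who obtain its linear treewidth from a contiguity theorem and Friedman's eigenvalue bound; see also \citet{enright}.
We count directly, in the tradition of \citet{pinsker}.
Lemma~\ref{lem:cover} combines the spanning tree tour of \citet{akllr} with the return time argument of \citet{kac}, whose lemma \citet{fasino} extend to non-backtracking walks.
Quadratic cover time bounds are known more generally for regular Eulerian digraphs \citep{bps}.
Matching vertices with isomorphic neighborhoods, as in Section~\ref{sec:two}, goes back to \citet{hanf}.

\section{Method}

We describe the part of \crawl{} that enters the theorem, following \citet{crawl}.
All graphs are finite, simple, and unlabeled, and those on which we walk have minimum degree at least $2$.

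\subsection{Random Walk Features}

A random walk $W=(w_0,\dots,w_\ell)$ of length $\ell$ in a graph $F$ starts at a uniformly random vertex.
A \emph{uniform} walk always moves to a uniformly random neighbor.
A \emph{non-backtracking} walk does the same, but excludes the vertex it has just left.

For a \emph{window size} $s$, the \emph{feature matrix} of $W$ is a binary matrix with rows $0,\dots,\ell$.
Row $i$ records whether $w_i=w_{i-j}$ for $1\le j\le s$, and whether $w_i$ is adjacent to $w_{i-j}$ for $2\le j\le s$.
Entries with $j>i$ are $0$.
We write $\CX(F)$ for the distribution of this matrix under uniform walks and $\CX_{nb}(F)$ for its distribution under non-backtracking walks.

\subsection{Architecture}

The network samples $m$ independent walks and applies a \emph{filter} to every block of $s+1$ consecutive rows of their feature matrices.
Each vertex averages the values of the blocks whose middle row belongs to it, an empty average being $0$, and the results are summed over the graph.
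One such layer is all we need.
As in the original theorem, the filter may be any multilayer perceptron.

\section{Expressiveness}

Our goal is the following theorem.

\begin{theorem}[\citealp{crawl}]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(1)] For each $k\ge1$, some pair of graphs of maximum degree $3$ is distinguished by \crawl{} with $s,\ell=O(k^2)$, although $k$-WL does not distinguish it.
\item[(2)] Some pairs of graphs of order $\Theta(n)$ and maximum degree $3$ are distinguished by $1$-WL, although \crawl{} with $s,\ell=O(n)$ does not distinguish them.
\end{enumerate}
\end{theorem}

The precise forms of the two assertions are Theorems~3 and~5 of \citet{crawl}.
We prove them, with explicit constants, as Theorems~\ref{thm:one} and~\ref{thm:two}.

\paragraph{Notation}
For a tuple $\bu$ of vertices of $F$, the \emph{atomic type} $\atp(F,\bu)$ lists which entries are equal and which are adjacent.
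We write $\bu w$ for $\bu$ with $w$ appended, and $\bu[w/j]$ for $\bu$ with its $j$-th entry replaced by $w$.
The algorithm $k$-WL colors $k$-tuples by $\chi_0(F,\bu)=\atp(F,\bu)$ and
\begin{align*}
\chi_{r+1}(F,\bu)&=\big(\chi_r(F,\bu),\ \{\!\{\eta_r(F,\bu,w)\mid w\in V(F)\}\!\}\big),\quad\text{where}\\
\eta_r(F,\bu,w)&=\big(\atp(F,\bu w),\ \chi_r(F,\bu[w/1]),\dots,\chi_r(F,\bu[w/k])\big)
\end{align*}
and double braces denote a multiset.
This is the stronger of the two usual conventions.
Isomorphisms preserve $\chi_r$ and $\eta_r$.

\paragraph{Distinguishing Graphs}
Two graphs are distinguished by $k$-WL if their multisets of colors differ in some round.
To show that \crawl{} distinguishes two graphs, we exhibit a network.
For the opposite claim we use the total variation criterion of \citet{crawl}: families $(G_n)$ and $(G_n')$ are \emph{indistinguishable} with parameters $s(n),\ell(n),m(n)$ if
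\[
m(n)\cdot\dist_{TV}\big(\CX(G_n),\CX(G_n')\big)\longrightarrow0 ,
\]
and likewise for $\CX_{nb}$.
(Their definition only asks that this quantity take arbitrarily small values.)

\subsection{Proof of Theorem 1 (1)}\label{sec:one}

\begin{theorem}\label{thm:one}
For every $k\ge1$ there are connected cubic graphs $G,H$ of order $N=3200(k+1)$ that $k$-WL does not distinguish and that have the following property.
For either walk strategy and every $m$, a \crawl{} network with $s=\ell=36N^2$ always outputs $0$ on $H$, and outputs a positive number on $G$ with probability at least $1-2^{-m}$.
\end{theorem}

Put $q=k+1$.
The two graphs will differ by one movable defect.
We first build a base graph in which the defect can evade any $q$ vertices.

\begin{lemma}\label{lem:base}
There is a connected cubic graph $B$ of order $320q$ with a nonempty connected set $C(U)\subseteq V(B)\setminus U$ for each set $U$ of at most $q$ vertices, such that $U\subseteq U'$ implies $C(U')\subseteq C(U)$.
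\end{lemma}

\begin{proof}
Let $n=160q$.
Call a subset of the cycle $\mathbb Z_n$ \emph{coarse} if at most $2q$ edges leave it.
These edges determine the set up to complement, so the number of coarse sets is at most
\[
2\sum_{j\le2q}\binom nj\le2\Big(\frac{\mathrm en}{2q}\Big)^{2q}=2(80\mathrm e)^{2q}\le2^{17q}.
\]
A random permutation of $\mathbb Z_n$ maps a given set of size $j\in[n/4,n/2]$ onto another given set with probability at most $\binom nj^{-1}\le2^{-j}\le2^{-40q}$.
Since $17+17<40$, some permutation $\sigma$ maps no coarse set of such a size onto a coarse set.

Let $B$ consist of two cycles $(a_i)_{i\in\mathbb Z_n}$ and $(b_i)_{i\in\mathbb Z_n}$ joined by the $n$ \emph{rungs} $a_ib_{\sigma(i)}$.
Given $U$, delete both ends of every rung that meets $U$.
We claim that some remaining component has more than $n/2$ rungs.
Otherwise, collect components in order of decreasing size until they first contain at least $n/4$ rungs.
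They then contain at most $n/2$.
Their index sets on the two cycles are $S$ and $\sigma(S)$ for some $S$.
Both are coarse, because a cycle edge leaving them ends in one of the at most $q$ deleted vertices of that cycle.
This contradicts the choice of $\sigma$.

Let $C(U)$ be the unique component with more than $n/2$ rungs.
If $U\subseteq U'$, then $C(U')$ survives the deletion for $U$, is connected, and has more than $n/2$ rungs, so it lies in $C(U)$.
\end{proof}

Write $E(v)$ for the set of three edges at $v\in V(B)$.
Given a \emph{charge} $c\colon V(B)\to\FF$, replace each $v$ by a \emph{gadget} consisting of
\begin{itemize}
\item six \emph{ports} $(v,e,z)$, where $e\in E(v)$ and $z\in\FF$, and
\item four \emph{corners} $(v,\alpha)$, where $\alpha\colon E(v)\to\FF$ and $\sum_e\alpha(e)=c(v)$.
\end{itemize}
Join each corner $(v,\alpha)$ to the three ports $(v,e,\alpha(e))$.
For each edge $e=vv'$ of $B$ and each $z$, join $(v,e,z)$ to $(v',e,z)$ and call this edge a \emph{link}.
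Each port is adjacent to two corners, and any two corners of a gadget share exactly one port.
Thus a gadget is a $K_4$ with every edge subdivided once, and the whole graph is connected and cubic of order $N$.

Let $G$ be the graph with $c=0$, and let $H_t$ be the graph whose charge is $1$ at $t$ and $0$ elsewhere.
Outside gadget $t$, these graphs coincide.
Given a path from $t'$ to $t$ in $B$, flip the bits $z$ and $\alpha(e)$ that belong to the edges $e$ of the path.
This preserves adjacency and changes the charge once at each end of the path, and nowhere else.
Hence:
\begin{equation}\label{eq:move}
\parbox{0.85\textwidth}{\emph{A path from $t'$ to $t$ yields an isomorphism $H_{t'}\to H_t$ that maps gadget $v$ onto gadget $v$ for every $v$ and is the identity on all gadgets off the path.}}
\end{equation}
Let $H$ be any one of the graphs $H_t$.

\begin{lemma}\label{lem:iso}
$G$ and $H$ are not isomorphic.
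\end{lemma}

\begin{proof}
Every edge inside a gadget lies on a $6$-cycle, but no link does.
Indeed, a cycle through a link contains at least two links, and consecutive links on it are separated by at least two gadget edges.
A $6$-cycle would therefore use the two links of one edge $e=vv'$ and a common neighbor of $(v,e,0)$ and $(v,e,1)$, which does not exist.
So isomorphisms preserve links, hence also gadgets and corners.

Choose one corner $(v,\alpha_v)$ in each gadget, and count the links with exactly one end adjacent to a chosen corner.
An edge $e=vv'$ contributes $2$ if $\alpha_v(e)\ne\alpha_{v'}(e)$ and $0$ otherwise.
The number of contributing edges has parity $\sum_v\sum_{e\in E(v)}\alpha_v(e)=\sum_vc(v)$.
Whatever the choice, the count modulo $4$ is thus $0$ in $G$ and $2$ in $H$.
\end{proof}

\begin{lemma}\label{lem:wl}
$k$-WL does not distinguish $G$ and $H$.
\end{lemma}

\begin{proof}
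For a $k$-tuple $\bu$ of $G$, let $\pi(\bu)\subseteq V(B)$ be the set of gadgets it meets.
We show by induction on $r$ that
\begin{equation}\label{eq:claim}
\chi_r(G,\bu)=\chi_r(H_t,\bu)\qquad\text{for all $\bu$ and all }t\in C(\pi(\bu)).
\end{equation}
For $r=0$ this holds because $\bu$ avoids gadget $t$.
For the step, let $U=\pi(\bu)$ and $t\in C(U)$.
For each $v\in V(B)$ pick $t_v\in C(U\cup\{v\})\subseteq C(U)$.
By \eqref{eq:move}, a path from $t_v$ to $t$ inside $C(U)$ gives an isomorphism $f_v\colon H_{t_v}\to H_t$ that fixes $\bu$.
For every $w$ in gadget $v$ of $G$,
\[
\eta_r(G,\bu,w)=\eta_r(H_{t_v},\bu,w)=\eta_r(H_t,\bu,f_v(w)).
\]
The first equality holds by induction, since $\bu w$ avoids gadget $t_v$ and $t_v\in C(U\cup\{v\})\subseteq C(\pi(\bu[w/j]))$ for all $j$.
Applying $f_v$ on gadget $v$, for every $v$, defines a bijection $V(G)\to V(H_t)$.
So the two multisets in the definition of $\chi_{r+1}$ agree, which completes the induction.

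Now fix $v_1,\dots,v_k\in V(B)$ and $t\in C(\{v_1,\dots,v_k\})$.
The tuples whose $j$-th entry lies in gadget $v_j$ for all $j$ have the same multiset of colors in $G$ and $H_t$ by \eqref{eq:claim}, and in $H_t$ and $H$ by \eqref{eq:move}.
Summing over all $(v_1,\dots,v_k)$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cover}
In a connected cubic graph of order $N$, a uniform or non-backtracking walk of length $36N^2$ visits every vertex with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let the walk run forever.
Its directed edges $(w_i,w_{i+1})$ form a Markov chain in which every state has three equally likely successors and three predecessors (two of each without backtracking).
The chain starts in the uniform distribution and is therefore stationary.
Fix a vertex $v$, let $R=\min\{i\ge1\mid w_i=v\}$, and let $p_j$ be the probability that $j$ given consecutive positions of the walk avoid $v$.
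Then
\[
\mathbb E\big[R\cdot\mathbf 1_{w_0=v}\big]=\sum_{j\ge0}\Pr(w_0=v,\ R>j)=\sum_{j\ge0}(p_j-p_{j+1})\le1 .
\]
The walk begins with a given path $v,u,w$ with probability at least $1/(9N)$.
Conditioned on this beginning, $R$ thus has mean at most $9N$.

Now suppose that the walk is at a neighbor $u$ of $v$, after any history.
Either it moves to $v$, or it moves to some $w\ne v$ and continues like a walk that began with $v,u,w$.
In both cases it reaches $v$ within $9N$ steps in expectation.
Apply this to the $2N-2$ successive steps of a tour around a spanning tree, starting at $w_0$.
The expected time to visit all vertices is at most $18N^2$, and Markov's inequality gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By Lemma~\ref{lem:wl}, it remains to give the network.
Let $\mathcal R$ be the set of feature matrices of those walks of length $\ell$ in $G$ that visit every vertex.
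Since $s=\ell$, a feature matrix records all equalities and adjacencies along its walk.
A walk in $H$ with matrix in $\mathcal R$ would therefore induce a copy of $G$ in $H$.
This is impossible by Lemma~\ref{lem:iso}, as both graphs have order $N$.
The filter sees the whole matrix $X$, and we choose it to be
\[
X\longmapsto\sum_{Y\in\mathcal R}\operatorname{ReLU}\big(1-\|X-Y\|_1\big).
\]
On binary matrices, $\|X-Y\|_1$ is an affine function of $X$.
So this is a perceptron with one hidden layer, and it computes the indicator function of $\mathcal R$.
The network outputs a positive number if some sampled matrix lies in $\mathcal R$, and $0$ otherwise.
The first case never occurs on $H$, and by Lemma~\ref{lem:cover} it has probability at least $1-2^{-m}$ on $G$.
\end{proof}

The count in Lemma~\ref{lem:iso} can be computed from the matrix of a covering walk in polynomial time.
So the observation of \citet[Appendix~C]{crawl} that a filter of polynomial size suffices also applies to these graphs.

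\subsection{Proof of Theorem 1 (2)}\label{sec:two}

For $n\ge2$, join two vertices $x,y$ by three internally disjoint paths.
Call the result $G_n$ if their lengths are $n,n,n$, and $G_n'$ if they are $n-1,n,n+1$.
Both graphs have order $3n-1$ and maximum degree $3$.

\begin{theorem}\label{thm:two}\leavevmode
\begin{enumerate}
\item[(1)] The graphs $G_n$ and $G_n'$ are distinguished by $1$-WL.
\item[(2)] If $s\le2n-3$, then $\CX_{nb}(G_n)=\CX_{nb}(G_n')$ for every $\ell$.
\item[(3)] If $n\ge4$ and $\rho=\lfloor n/2\rfloor-1$, then $\dist_{TV}(\CX(G_n),\CX(G_n'))\le2\exp(-\rho^2/(8\ell))$ for all $s$ and $\ell$.
\end{enumerate}
Hence the two families are indistinguishable with non-backtracking walks if $s=o(n)$, for all $\ell$ and $m$.
They are indistinguishable with uniform walks if $m=n^{O(1)}$ and $\ell=O(n)$, or even $\ell=o(n^2/\log n)$, for all $s$.
\end{theorem}

We use the inequality of \citet{azuma}: a martingale with $M_0=0$ and $|M_{j+1}-M_j|\le d$ satisfies $\Pr(|M_\ell|\ge\rho)\le2\exp(-\rho^2/(2d^2\ell))$ for all $\rho>0$.

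\begin{proof}
The \emph{depth} of a vertex is its distance to $\{x,y\}$.

(1) The color $\chi_1$ of a vertex determines its degree, and by induction $\chi_{r+1}$ determines whether its depth is at most $r$.
So the color of a vertex eventually determines whether it has a neighbor of the same depth.
These vertices are the ends of the middle edges of the paths of odd length.
There are $0$ or $6$ of them in $G_n$, and $2$ or $4$ in $G_n'$.

(2) A nonzero entry in the feature matrix of a non-backtracking walk gives a cycle of length at most $s+1\le2n-2$.
Neither graph has such a cycle, so the matrix is always zero.

(3) The \emph{ball} of a vertex $v$ is the subgraph induced by the vertices at distance at most $\rho$ from $v$, rooted at $v$.
Since all three paths are longer than $2\rho$, there are just two cases.
\begin{itemize}
\item If $v$ has depth at least $\rho$, its ball is a path of length $2\rho$ with $v$ in the middle.
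\item If $v$ has depth $i<\rho$, its ball consists of three legs of lengths $\rho+i$, $\rho-i$, $\rho-i$ that meet in $x$ or $y$. The root lies on the first leg, at distance $i$ from the branch vertex.
\end{itemize}
Both graphs have two vertices of depth $0$, six of each depth $1,\dots,\rho-1$, and the same order.
So there is a bijection $\beta\colon V(G_n)\to V(G_n')$ such that $v$ and $\beta(v)$ always have isomorphic balls.
Run a uniform walk from $w_0$ in $G_n$ and copy it into the ball of $\beta(w_0)$, up to the first time $T$ at which it is at distance $\rho$ from $w_0$.
After that, continue the two walks independently.
The second walk is a uniform walk in $G_n'$, and the feature matrices agree if $T>\ell$.
The total variation distance is therefore at most $\Pr(T\le\ell)$.

Fix $w_0$ and define a function $\varphi$ on its ball.
On a path, $\varphi$ is the signed distance from $w_0$.
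On three legs, $\varphi$ is $0$ at the branch vertex and has slopes $-2,1,1$ along the legs, in the order above.
As $-2+1+1=0$, the value of $\varphi$ at every vertex at distance less than $\rho$ from $w_0$ is the mean over its neighbors.
Thus $M_j=\varphi(w_{\min(j,T)})-\varphi(w_0)$ is a martingale with steps of size at most $2$.
If $T\le\ell$, then $|M_\ell|$ equals $\rho$ in the first case, and $2\rho$ or $\rho+i$ in the second.
Azuma's inequality gives $\Pr(T\le\ell)\le2\exp(-\rho^2/(8\ell))$.
\end{proof}

\section{Conclusion}

We have proved both halves of the incomparability theorem for \crawl{} by elementary means, with graphs of linear order, maximum degree $3$, a quadratic window, and error $2^{-m}$ in the first half, as in the original.
The direct arguments also give slightly more.
The first half covers non-backtracking walks, to which the cover time bound used in the original proof does not apply, and the second half holds for uniform walks of almost quadratic length.
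We have not tried to optimize the constants.

\begin{thebibliography}{99}

\bibitem[Aleliunas et~al.(1979)]{akllr}
R.~Aleliunas, R.~M. Karp, R.~J. Lipton, L.~Lov\'asz, and C.~Rackoff.
Random walks, universal traversal sequences, and the complexity of maze problems.
In \emph{FOCS}, 1979.

\bibitem[Azuma(1967)]{azuma}
K.~Azuma.
Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[Boczkowski et~al.(2018)]{bps}
L.~Boczkowski, Y.~Peres, and P.~Sousi.
Sensitivity of mixing times in Eulerian digraphs.
\emph{SIAM Journal on Discrete Mathematics}, 32, 2018. arXiv:1603.05639.

\bibitem[Cai et~al.(1992)]{cfi}
J.-Y. Cai, M.~F\"urer, and N.~Immerman.
An optimal lower bound on the number of variables for graph identification.
\emph{Combinatorica}, 12:389--410, 1992.

\bibitem[Chen et~al.(2024)]{neuralwalker}
D.~Chen, T.~H. Schulz, and K.~Borgwardt.
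Learning long range dependencies on graphs via random walks.
arXiv:2406.03386, 2024.

\bibitem[Chen et~al.(2025)]{uncolored}
Y.~Chen, J.~Flum, and M.~Liu.
Some remarks on the uncolored versions of the original CFI-graphs.
arXiv:2507.01459, 2025.

\bibitem[Chew et~al.(2024)]{chew}
L.~Chew, A.~de~Colnet, F.~Slivovsky, and S.~Szeider.
Hardness of random reordered encodings of parity for resolution and CDCL.
In \emph{AAAI}, 2024. arXiv:2402.00542.

\bibitem[Dawar and Richerby(2007)]{dawar}
A.~Dawar and D.~Richerby.
The power of counting logics on restricted classes of finite structures.
In \emph{CSL}, 2007.

\bibitem[Enright et~al.(2021)]{enright}
J.~Enright, K.~Meeks, W.~Pettersson, and J.~Sylvester.
Tangled paths: A random graph model from Mallows permutations.
arXiv:2108.04786, 2021.

\bibitem[Fasino et~al.(2021)]{fasino}
D.~Fasino, A.~Tonetto, and F.~Tudisco.
Hitting times for second-order random walks.
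arXiv:2105.14438, 2021.

\bibitem[Hanf(1965)]{hanf}
W.~Hanf.
Model-theoretic methods in the study of elementary logic.
In \emph{The Theory of Models}. North-Holland, 1965.

\bibitem[Hella(1996)]{hella}
L.~Hella.
Logical hierarchies in PTIME.
\emph{Information and Computation}, 129:1--19, 1996.

\bibitem[Kac(1947)]{kac}
M.~Kac.
On the notion of recurrence in discrete stochastic processes.
\emph{Bulletin of the American Mathematical Society}, 53:1002--1010, 1947.

\bibitem[Kim et~al.(2025)]{kim}
J.~Kim, O.~Zaghen, A.~Suleymanzade, Y.~Ryou, and S.~Hong.
Revisiting random walks for learning on graphs.
In \emph{ICLR}, 2025. arXiv:2407.01214.

\bibitem[Morris et~al.(2019)]{morris}
C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe.
Weisfeiler and Leman go neural: Higher-order graph neural networks.
In \emph{AAAI}, 2019.

\bibitem[Pinsker(1973)]{pinsker}
M.~S. Pinsker.
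On the complexity of a concentrator.
In \emph{7th International Teletraffic Congress}, 1973.

\bibitem[Seymour and Thomas(1993)]{seymour}
P.~D. Seymour and R.~Thomas.
Graph searching and a min-max theorem for tree-width.
\emph{Journal of Combinatorial Theory, Series B}, 58:22--33, 1993.

\bibitem[T\"onshoff et~al.(2023)]{crawl}
J.~T\"onshoff, M.~Ritzert, H.~Wolf, and M.~Grohe.
Walking out of the Weisfeiler Leman hierarchy: Graph learning beyond message passing.
\emph{Transactions on Machine Learning Research}, 2023. arXiv:2102.08786.

\bibitem[Xu et~al.(2019)]{xu}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka.
How powerful are graph neural networks?
In \emph{ICLR}, 2019.

\end{thebibliography}

\end{document}
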